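\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Risk}[2]{\mathcal R^{\mathrm{#1}}_{\mathrm{#2}}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\bf The Price of Fitting Noisy Mixtures of Experts\\ One Cluster at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the noisy mixture of experts model, unlabeled data sort the covariates into $K$ clusters. Each response follows the linear expert of its cluster, except that with probability at most $\delta<1/2$ another expert is used. The existing method treats every cluster as a robust regression problem of its own. We ask how much this loses when there are many experts and many covariates.

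We determine minimax rates for an expert's slope, given $p$ covariates and $m$ labels per cluster. If $K\ge(m/p)^5$, the best cluster-by-cluster estimator has error of order $\delta/\sqrt{\log(m/p)}$. Thus linear experts picked independently of the covariates do as much harm as an adversary who sees the covariates and rewrites the responses. Pooling the clusters improves the rate to $\sqrt{p/m}+\delta/\sqrt{\log(m/\min\{p,\log K\})}$, which is sharp once $K$ exceeds a power of $\log m$. In high dimension, the number of labels per coefficient needed for accuracy $\varepsilon$ falls from $\exp\{\Theta(\delta^2/\varepsilon^2)\}$ to $\Theta(\varepsilon^{-2})$, and a polynomial-time estimator achieves this. The gain disappears if the transition probabilities may depend on the covariates. For Gaussian errors with a common variance, the same rates hold with $\log$ in place of $\sqrt{\log}$.
\end{abstract}

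\section{Introduction}

A heterogeneous population can often be described by a collection of simple regressions, each responsible for part of the covariate space. This is the idea of the mixture of experts (MoE) model \citep{jacobs}. When labels are scarce and covariates are plentiful, one can find the parts from unlabeled data and spend the labels on the regressions, as is done in ocean color remote sensing \citep{moore}.

Clusters of covariates need not line up exactly with experts. \citet{kwon} introduced the {\em noisy MoE} to allow for this. The covariate $X$ has a latent Gaussian cluster $\tilde Z$, the response is generated by a latent expert $Z$, and an unknown transition matrix with a heavy diagonal leads from $\tilde Z$ to $Z$. Their method runs least trimmed squares separately in each cluster. They obtain a near-parametric rate for fixed $K$ and $p$, bounded errors and widely separated intercepts. They also present the reduction to $K$ robust regressions as a main benefit of the unlabeled data.

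That reduction sets aside two facts about the outliers in a cluster:
\begin{enumerate}
\item[(i)] they come from linear experts chosen {\em independently of $X$};
\item[(ii)] each of those experts holds the {\em majority in some other cluster}.
\end{enumerate}
In this paper we ask what these facts are worth. Fact (i) looks valuable by itself. With $m$ observations, additive outliers that are independent of $X$ permit the rate $\sqrt{p/m}$ \citep{dorsi}. By contrast, outliers that depend arbitrarily on $X$ force a logarithmic rate \citep{dgkpx}.

We find that, with sufficiently many experts, neither fact improves the minimax rate alone, while together they reduce the number of labels exponentially. The negative part rests on a mixture of regression lines in which a majority line has a nonzero slope, yet $Y$ is almost independent of $X$. The positive part rests on a geometric observation: although every cluster's fit is biased, all the biases can be expressed through the {\em differences between the fits}. This confines the hard part of the problem to a set of effective dimension $\log K$ instead of $p$. We also show that $\min\{p,\log K\}$ is the right effective dimension. No separation between experts is assumed, and the transition matrix is never estimated.

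Section \ref{sec:model} specifies the model and Section \ref{sec:alg} the estimators. Section \ref{sec:thm} states the rates and outlines the argument. Section \ref{sec:rel} compares them with earlier work, and Section \ref{sec:dis} discusses their limits. Complete proofs are in the appendix.

\section{Model}\label{sec:model}

For each cluster $j=1,\ldots,K$, where $K\ge3$, we observe $m$ pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ from
\begin{equation}\label{eq:model}
X\sim N(\mu_j,\Sigma_j),\qquad \P(Z=k\mid X=x)=\pi_{k|j}(x),\qquad Y=\beta_{Z0}+\beta_Z^TX+\epsilon_Z .
\end{equation}
All pairs are independent, $Z$ is not observed, and the errors $\epsilon_1,\ldots,\epsilon_K$ are independent of $(X,Z)$. The coefficients $(\beta_{k0},\beta_k)$ are unknown and unrestricted. The transition probabilities are also unknown.

We call the transitions {\em constant} if $\pi_{k|j}(x)$ does not depend on $x$. This is the conditional independence assumption of \citet{kwon}. Under {\em varying} transitions, an extension that they propose for future work, the $\pi_{k|j}$ may be arbitrary measurable functions.

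We take $(\mu_j,\Sigma_j)$ and the cluster of each observation to be known. This describes the case in which the unlabeled data have done their job perfectly. For instance, if the law of $X$ is known and the Bayes error of the clustering is at most $1/(100n)$, then all $n$ labeled points are assigned correctly with probability at least $0.99$.

Our target is the slope of one expert, say $\beta_1$. An estimator is {\em separate} if it uses only the observations in cluster 1, and {\em pooled} if it may use all clusters. Least trimmed squares within each cluster is separate, whatever its tuning.

\section{Algorithm}\label{sec:alg}

We give a pooled estimator and a separate one. Both split every cluster into four batches of size $m'=\lfloor m/4\rfloor$. Put
\[
d=\min\{p,\log K\}\ \text{(pooled)},\qquad d=p\ \text{(separate)},\qquad \lambda=m/d,\qquad L=\log\lambda .
\]
When $\log K>p$, the pooled estimator is defined to be the separate one. The positive constants $t_0,t_1,C_1$ below are fixed in Appendix \ref{app:upper}.

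\begin{algorithm}[h]
\caption{Overview of the pooled estimator}
\begin{algorithmic}
\State Step 1: In every cluster, fit a least absolute deviations regression to batch 1.
\State Step 2: In every cluster, update the slope on batch 2 by \eqref{eq:bar}.
\State Step 3: From the $K$ updated slopes, form a feasible set $\mathcal F$ and directions $\mathcal V$.
\State Step 4: On batch 3 of cluster 1, estimate $v^T\beta_1$ for $v\in\mathcal V$ and solve \eqref{eq:fit}.
\State Step 5: For common Gaussian errors, repeat Step 4 on batch 4 at a higher frequency.
\end{algorithmic}
\end{algorithm}

\subsection{Estimation of the Directions of Bias}

Let $(\tilde\beta_{j0},\tilde\beta_j)$ be the fit from Step 1 in cluster $j$, and let $r_i=y_i-\tilde\beta_{j0}-\tilde\beta_j^Tx_i$. With sums over batch 2 of that cluster, define
\begin{equation}\label{eq:bar}
\bar\beta_j=\tilde\beta_j+\frac{\sum_i\Sigma_j^{-1}(x_i-\mu_j)\sin(t_0r_i)}{t_0\sum_i\cos(t_0r_i)} .
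\end{equation}
These $K$ vectors are the only information exchanged between clusters. Let $\mathcal D$ consist of $0$ and the unit vectors in the directions of the nonzero differences $\bar\beta_k-\bar\beta_l$. It is symmetric and has at most $K^2$ elements. With $\mathbb B$ the Euclidean unit ball and $\delta$ the bound in Assumption \ref{a2} below, set
\[
\mathcal C=\delta\conv(\mathcal D)+\sqrt{p/m}\;\mathbb B,\qquad \mathcal F=\bar\beta_1+C_1\mathcal C .
\]
For an integer $s\ge1$, let $\mathcal V$ contain all nonzero sums of $s$ elements of $\mathcal D$, repetitions allowed, scaled to unit length.

The separate estimator omits Steps 2 and 3. It takes $\mathcal F=\mathbb R^p$, and for $\mathcal V$ it takes a $1/2$-net of the unit sphere with at most $5^p$ points.

\subsection{Estimation of Experts}

Given a center $\beta^\circ$ and a frequency $t$, define in cluster 1
\begin{equation}\label{eq:psi}
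\Psi_v(u)=\E\Big[\exp\big\{u\,v^T\Sigma_1^{-1}(X-\mu_1)-\tfrac12u^2v^T\Sigma_1^{-1}v\big\}\,e^{\ii t(Y-X^T\beta^\circ)}\Big].
\end{equation}
The first factor shifts the mean of $X$ by $uv$. Let $R=\lfloor\sqrt{L/(10\kappa)}\rfloor$, with $\kappa$ as in Assumption \ref{a1}. For $u=0,\ldots,R$, form $\hat\Psi_v(u)$ by applying the median-of-means estimator with $\lceil100dL^2\rceil$ blocks to the real and imaginary parts. With $\Arg$ the principal argument, compute
\begin{equation}\label{eq:fit}
\hat\theta_v=v^T\beta^\circ+\frac1{tR}\sum_{u=0}^{R-1}\Arg\frac{\hat\Psi_v(u+1)}{\hat\Psi_v(u)},\qquad
\hat\beta_1\in\arg\min_{\beta\in\mathcal F}\ \max_{v\in\mathcal V}|v^T\beta-\hat\theta_v| .
\end{equation}
Step 4 uses $\beta^\circ=\tilde\beta_1$ and $t=t_0$. Step 5 is run only if $p/m\le1/L$. It uses the output of Step 4 as $\beta^\circ$, with $t=t_1\sqrt L$.

\section{Theory}\label{sec:thm}

Our results are nonasymptotic and use three assumptions.

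\begin{assumption}\label{a1}
The eigenvalues of every $\Sigma_j$ lie in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{assumption}\label{a2}
For all $j$ and $x$ we have $\pi_{j|j}(x)\ge1-\delta$, where $\delta$ is known and $(p/m)^{1/3}\le\delta\le\delta_0<1/2$.
\end{assumption}

\begin{assumption}\label{a3}
The errors belong to one of two classes, each with an exponent $\nu$.
\begin{enumerate}
\item[(E1)] The $\epsilon_k$ have arbitrary unknown laws with $\E|\epsilon_k|\le1$. Here $\nu=1/2$.
\item[(E2)] All $\epsilon_k$ are $N(0,\sigma^2)$ for one unknown $\sigma\le1$. Here $\nu=1$.
\end{enumerate}
\end{assumption}

Assumption \ref{a2} is the majority condition of \citet{kwon}. Its lower limit on $\delta$ holds for any fixed noise level once $m/p$ is large. The bound 1 in Assumption \ref{a3} fixes the unit of $Y$. Throughout, $c$, $C$ and the constants implied by $\asymp$ depend only on $(\kappa,\delta_0)$, and $\|\cdot\|$ is the Euclidean norm.

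Fix any $(\mu_j,\Sigma_j)$ satisfying Assumption \ref{a1}, and define the minimax error
\[
\mathcal R=\inf\Big\{r:\ \inf_{\hat\beta_1}\ \sup\ \P\big(\|\hat\beta_1-\beta_1\|>r\big)\le1/4\Big\}.
\]
The supremum is over experts, transitions and error laws. A superscript indicates separate or pooled estimators, and a subscript indicates constant or varying transitions.

\begin{theorem}\label{thm}
There is a constant $C_0$ such that the following hold under Assumptions \ref{a1}--\ref{a3} whenever $m\ge C_0p$.
\begin{enumerate}
\item[(a)] If $K\ge(m/p)^5$, then
\[
\Risk{sep}{con}\ \asymp\ \Risk{sep}{var}\ \asymp\ \Risk{pool}{var}\ \asymp\ \frac{\delta}{\log^\nu(m/p)} .
\]
\item[(b)] If $K\ge C_0(\log m)^8$, then
\[
\Risk{pool}{con}\ \asymp\ \sqrt{\frac pm}+\frac{\delta}{\log^\nu\big(m/\min\{p,\log K\}\big)} .
\]
\end{enumerate}
The upper bounds hold for every $K\ge3$. They are attained by the estimators of Section \ref{sec:alg}, with $s=\lceil L^{2\nu}\rceil$. The lower bound $c\sqrt{p/m}$ also holds for every $K$. All lower bounds remain true for Gaussian errors with known variances.
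\end{theorem}

The difference between (a) and (b) is clearest when the number of labels per coefficient is held fixed. The next statement follows from the theorem because $m/\log K\to\infty$.

\begin{corollary}\label{cor}
Fix $\delta\in(0,\delta_0]$ and an integer $\lambda_0\ge\max\{C_0,\delta^{-3}\}$. Let $m=\lambda_0p$, $K\ge\lambda_0^5$ and $\log K=o(p)$. For all large $p$, the minimax errors have the following orders.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
 & Varying transitions & Constant transitions\\
\midrule
Separate & $\delta/\log^\nu\lambda_0$ & $\delta/\log^\nu\lambda_0$\\
Pooled & $\delta/\log^\nu\lambda_0$ & $\lambda_0^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

The last entry is the rate one would have if every $Z$ were observed. The number of experts in the corollary need not grow with $p$.

\subsection{Overview of the Proof of Theorem \ref{thm}}\label{sec:over}

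We start with the upper bounds. As $u$ increases, the contribution of expert 1 to \eqref{eq:psi} rotates in the complex plane at speed $t\,v^T(\beta_1-\beta^\circ)$. The other contributions have smaller total modulus, so they change the accumulated angle by only $O(\delta)$. Hence $\hat\theta_v$ has error $O(\delta/(tR))$. The sample permits $R\asymp\sqrt L$ simultaneously in $e^{O(dL^2)}$ directions. Under (E2) all errors damp the signal equally, so we may also take $t\asymp\sqrt L$.

To replace $p$ by $\log K$, we need to know which directions to examine.

\begin{lemma}\label{lem:hull}
Let Assumptions \ref{a1}--\ref{a3} hold with constant transitions, $m\ge C_0p$ and $\log K\le p$. With probability at least $0.98$, we have $\beta_j\in\bar\beta_j+C_1\mathcal C$ for all $j$.
\end{lemma}

Up to sampling error, the biases therefore lie in a known polytope with at most $K^2$ vertices. Each point of this polytope is close to an average of a few vertices, which explains the choice of $\mathcal V$.

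For the lower bounds we first work with a scalar covariate $x$ in a window $[-W,W]$. Put $(T,\sigma_0^2)=(1,1/2)$ under (E1) and $(T,\sigma_0^2)=(W,1)$ under (E2). Let $\varphi$ and $\varphi_0$ be the $N(0,1)$ and $N(0,\sigma_0^2)$ densities. We identify $(a,b)\in\mathbb R^2$ with a line, and a signed measure or density $Q$ on $\mathbb R^2$ with a mixture of regressions:
\[
\ell_{a,b}(x)=\frac{a+bx/W}{T},\qquad Q_x(y)=\int\varphi_0\big(y-\ell_{a,b}(x)\big)\,dQ(a,b).
\]
The next lemma says that a small {\em signed} mixture can imitate a change of slope.

\begin{lemma}\label{lem:signed}
Let $W\ge1$, $0<\gamma\le1$ and $\tau=\gamma/(WT)$. There is a real function $w$ on $\mathbb R^2$ with $\int w=0$ and $|w(a,b)|\le C\gamma\exp\{-(\sqrt{|a|}+\sqrt{|b|})/4\}$ such that
\[
\|\varphi(\cdot-\tau x)-\varphi-w_x\|_1\le\zeta_W\qquad\text{for }|x|\le W .
\]
Here $\zeta_W=0$ under (E1), and $\zeta_W=Ce^{-W^2/4}$ under (E2).
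\end{lemma}

We must turn $-w$ into a probability density without revealing that $Y$ depends on $x$. Let $\xi_1,\xi_2$ be independent standard Cauchy variables, and let $q$ be the density of $(A,B)=(\xi_1+\xi_2,\xi_1-\xi_2)$. Then
\begin{equation}\label{eq:cauchy}
\ell_{A,B}(x)=\frac{(1+x/W)\xi_1+(1-x/W)\xi_2}{T}
\end{equation}
is Cauchy with scale $2/T$ for {\em every} $|x|\le W$. Since $q$ decays only polynomially, it dominates $|w|/\delta$ when $\gamma$ is a small multiple of $\delta$. Drawing the outlying lines from $q-(1-\delta)w/\delta$ then cancels the majority slope throughout the window.

Finally, we let $x$ be the projection of $X$ on an unknown direction and take $W\asymp\sqrt L$. Too few points fall outside the window to identify that direction. Yet the majority slope along it has size $\tau\asymp\delta/L^\nu$.

\subsection{Explanation of the Main Result}

In the instances that defeat separate estimators, no cluster other than the first contains any observation from expert 1. Pooling helps because it reveals the outliers. With constant transitions, outlying experts can pull a fit only along differences of slopes, and their own clusters expose those differences. With varying transitions, experts with zero slope can pull in any direction through the functions $\pi_{k|1}(x)$. Their own clusters then say nothing about that direction.

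For fixed $\delta$ and small $\varepsilon$, the theorem can be read as a count of labels. Accuracy $\varepsilon$ costs a separate estimator $p\,e^{\Theta((\delta/\varepsilon)^{1/\nu})}$ labels per cluster. Under constant transitions, a pooled estimator needs
\[
\Theta(p/\varepsilon^2)+\min\{p,\log K\}\,e^{\Theta((\delta/\varepsilon)^{1/\nu})} .
\]
The advantage ends when $K$ is exponential in $p$, because the experts can then point in essentially all directions.

\subsection{Further Results}

The choice $s=\lceil L^{2\nu}\rceil$ requires up to $K^{2s}$ directions. With $s=1$, Steps 1--4 involve only $K$ linear programs and one second-order cone program with $O(K^2+p)$ variables and constraints.

\begin{proposition}\label{prop:poly}
Under the conditions of Lemma \ref{lem:hull}, Steps 1--4 with $s=1$ give, with probability at least $0.95$,
\[
\|\hat\beta_1-\beta_1\|\le C\Big\{\sqrt{p/m}+\delta\,\log^{-1/4}(m/\log K)\Big\}.
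\]
In particular, the rate $\lambda_0^{-1/2}$ of Corollary \ref{cor} is attained in polynomial time.
\end{proposition}

The analysis of \citet{kwon} screens out points with large covariates. With many unseparated experts, such screening prevents uniform consistency, even after pooling.

\begin{proposition}\label{prop:screen}
Let the conditions of Theorem \ref{thm}(b) hold with (E1), and let $W\ge1$. Suppose a pooled estimator ignores the responses in cluster 1 with $\|\Sigma_1^{-1/2}(x_i-\mu_1)\|>W$. Then in some model with constant transitions, its error is at least $c\delta/W$ with probability greater than $1/3$.
\end{proposition}

\section{Related Methods}\label{sec:rel}

\subsection{Robust Regression and Location Estimation}

The closest result is due to \citet{dgkpx}. They consider $X\sim N(0,I_p)$ and $Y|X\sim(1-\delta)N(\beta^TX,1)+\delta Q_X$, with $Q_X$ an arbitrary kernel. When $\delta+\sqrt{p/m}$ is below a small constant, they prove that the minimax rate is
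\[
\sqrt{p/m}+\delta\big/\sqrt{\log(e+m\delta^2/p)} .
\]
They also give statistical query evidence that error $o(\delta)$ is computationally hard. The idea of extracting information from large projections of $X$ is theirs, and their lower bound also applies Fano's inequality over directions.

Under Assumption \ref{a2}, their rate equals that of Theorem \ref{thm}(a) with $\nu=1/2$. Our separate upper bound in that case extends theirs to all $\delta_0<1/2$ and to unknown error laws. Our lower bound shows that their rate is already forced by a finite mixture of linear regressions whose weights do not depend on $X$. To our knowledge, this lower bound, the rates under (E2) and the pooled rates are new.

For a Gaussian location with mean-shifted outliers, \citet{kotekal} find the sharp logarithmic rate by Fourier methods, building on \citet{caijin}. Our use of characteristic functions in both bounds follows that approach. \citet{dikp} treat the multivariate problem by first reducing the set of directions to be examined. Their directions come from a reweighted second moment of the same sample, whereas ours come from other clusters. That a dominant term controls the winding of a sum of exponentials is Lagrange's observation on mean motion; see \citet{weyl}.

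\subsection{Mixtures and Random Coefficients}

\citet{shen} analyze iterative trimmed least squares for mixed linear regression. \citet{wuyang} and \citet{doss} obtain optimal rates for Gaussian location mixtures without separation, and we borrow the standard moment-matching bound from that literature. Several samples with shared components are known to help in learning mixtures \citep{lee,blanchard}. The contraction behind Lemma \ref{lem:hull} resembles the inversion of a contamination matrix in such work. Here, however, the matrix stays unknown and only the geometry of the bias is recovered.

With bounded regressors, a random coefficient distribution need not be identified unless its tails are restricted \citep{masten,gaillac}. The classical identity \eqref{eq:cauchy} is an example. We use it to hide a direction in high dimension while one line keeps a majority of the mass.

\section{Discussion}\label{sec:dis}

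With many experts, splitting the noisy MoE into separate robust regressions can cost exponentially many labels. Conditional independence is what makes it possible to avoid this cost, but it helps only an estimator that compares clusters.

Our results concern slopes, and they assume that the clustering is known. We have not treated intercepts, overlapping clusters or a finite unlabeled sample. The thresholds on $K$ are not optimized, and we do not claim that the upper bounds are sharp below them. The instances behind Theorem \ref{thm}(a) have coefficients of size up to about $(m/p)^{6/5}$. This is a constant in Corollary \ref{cor}, but a bound on the coefficients that is independent of $m/p$ would define a different problem. We also do not know whether the full rate in Theorem \ref{thm}(b) can be reached in polynomial time.

\appendix

\section{Proofs of the Upper Bounds}\label{app:upper}

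We have $1\le d\le p$, so $\lambda\ge C_0$ and $\delta\ge\lambda^{-1/3}$. In both appendices, inequalities that hold for large $\lambda$ or large $m/p$ are secured by choosing $C_0$ last. Note that (E2) implies (E1). Fix $\eta\in(0,1)$ with
\[
(1-\delta_0)(1-\eta)\ge\tfrac12,\qquad \eta+2\arcsin(\delta_0+\tfrac12)<\pi .
\]
In cluster $j$, write $U=\Sigma_j^{-1/2}(X-\mu_j)\sim N(0,I_p)$.

\subsection{The Initial Fit}

\begin{lemma}\label{lem:lad}
Even with varying transitions, for each $j$, with probability at least $1-Ce^{-cm}$,
\[
|\tilde\beta_{j0}-\beta_{j0}+\mu_j^T(\tilde\beta_j-\beta_j)|+\|\tilde\beta_j-\beta_j\|\le C .
\]
\end{lemma}

\begin{proof}
Generate $Z$ by first tossing a coin, independent of $X$, that forces $Z=j$ with probability $1-\delta_0$. Let $s_i=1$ if the coin forces $Z_i=j$ and the error has absolute value at most $H$. Let $s_i=-1$ otherwise. The $s_i$ are independent of the covariates. By Markov's inequality, $\E s_i\ge c_0>0$ for a large constant $H$.

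Put $\bar U=(1,U^T)^T$. For a unit vector $h=(h_0,h_1)\in\mathbb R\times\mathbb R^p$, we have $\E|h^T\bar U|\ge\max\{|h_0|,\sqrt{2/\pi}\|h_1\|\}\ge1/2$. Define
\[
S=\sup_{\|h\|=1}\Big|\frac1{m'}\sum_is_i\big(|h^T\bar U_i|-\E|h^T\bar U|\big)\Big| .
\]
Given the signs, symmetrization and contraction yield $\E S\le C\sqrt{p/m}$. Moreover, $S$ is an $m'^{-1/2}$-Lipschitz function of $(U_i)$. Gaussian concentration and Hoeffding's inequality thus give $S\le c_0/8$ and $\sum_is_i\ge3c_0m'/4$ with probability at least $1-Ce^{-cm}$. On this event, $\sum_is_i|h^T\bar U_i|\ge c_0m'\|h\|/4$ for all $h$.

Write the fitted function minus the mean function of expert $j$ as $h^T\bar U$. Let $e_i$ be the residuals from expert $j$. By optimality of the fit,
\[
0\ge\sum_i\big(|e_i-h^T\bar U_i|-|e_i|\big)\ge\sum_is_i|h^T\bar U_i|-2Hm' .
\]
Hence $\|h\|\le8H/c_0$.
\end{proof}

Choose the constant $t_0\le\eta/2$ so small that, on the event of Lemma \ref{lem:lad},
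\begin{equation}\label{eq:t0}
t_0\|\tilde\beta_j-\beta_j\|\le\eta/\sqrt\kappa,\qquad t_0\,\E\big|\beta_{j0}-\tilde\beta_{j0}+(\beta_j-\tilde\beta_j)^TX+\epsilon_j\big|\le\eta .
\end{equation}
The expectation is over a new draw of $(X,\epsilon_j)$ in cluster $j$.

\subsection{Proof of Lemma \ref{lem:hull}}

Since $K\le e^p$, Lemma \ref{lem:lad} holds for all $j$ with probability at least $0.99$. Condition on first batches for which it does, and fix $j$. For $X$ from cluster $j$, put
\[
r^{(k)}=\beta_{k0}-\tilde\beta_{j0}+(\beta_k-\tilde\beta_j)^TX+\epsilon_k,\qquad \omega_k=\pi_{k|j}\,\E\cos(t_0r^{(k)}).
\]
By \eqref{eq:t0}, $\omega_j\ge(1-\delta_0)(1-\eta)\ge1/2$. The Gaussian characteristic function gives $|\omega_k|\le\pi_{k|j}\exp\{-t_0^2\|\beta_k-\tilde\beta_j\|^2/(2\kappa)\}$. Therefore
\begin{equation}\label{eq:omega}
\sum_{k\ne j}|\omega_k|\le\delta,\qquad \sum_{k\ne j}|\omega_k|\,\|\beta_k-\tilde\beta_j\|\le C\delta .
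\end{equation}

Let $r=r^{(Z)}$. Because $Z$ is independent of $X$, we have $\E\cos(t_0r)=\omega$, where $\omega=\sum_k\omega_k\in[1/2-\delta_0,1]$. For the same reason, Gaussian integration by parts gives
\[
\E\big[\Sigma_j^{-1}(X-\mu_j)\sin(t_0r)\big]=t_0\sum_k\omega_k(\beta_k-\tilde\beta_j),
\]
and this vector has norm at most $C$.

The vector $U\sin(t_0r)$ is sub-Gaussian, since its projections are dominated in absolute value by those of $U$. By a net argument and Hoeffding's inequality, both sample averages in \eqref{eq:bar} are within $C\sqrt{p/m}$ of their means, except with probability $e^{-p}/100$. After a union bound, for all $j$,
\begin{equation}\label{eq:bary}
\bar\beta_j=\omega^{-1}\sum_k\omega_k\beta_k+z_j,\qquad \|z_j\|\le C\sqrt{p/m},
\end{equation}
where the weights depend on $j$. By \eqref{eq:omega}, all the errors $e_j=\bar\beta_j-\beta_j$ then satisfy $\|e_j\|\le C$. Consequently $\|\bar\beta_k-\bar\beta_j\|\le\|\beta_k-\tilde\beta_j\|+C$.

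Substituting $\beta_k=\bar\beta_k-e_k$ in \eqref{eq:bary} gives
\[
\omega_je_j=\sum_{k\ne j}\omega_k(\bar\beta_k-\bar\beta_j)+\omega z_j-\sum_{k\ne j}\omega_ke_k .
\]
Let $\|\cdot\|_{\mathcal C}$ be the norm whose unit ball is the symmetric convex body $\mathcal C$. By construction, $\|\bar\beta_k-\bar\beta_j\|_{\mathcal C}\le\|\bar\beta_k-\bar\beta_j\|/\delta$ and $\|z_j\|_{\mathcal C}\le C$. Using \eqref{eq:omega},
\[
\tfrac12\|e_j\|_{\mathcal C}\le C+\delta_0\max_k\|e_k\|_{\mathcal C} .
\]
Maximizing over $j$ proves the lemma with $C_1=C/(1/2-\delta_0)$. \qed

\subsection{The Directional Estimates}

\begin{lemma}\label{lem:phase}
Allow varying transitions. Let $\beta^\circ$ and $\mathcal V$ be fixed, with $\log|\mathcal V|\le4dL^2$ and $t\|\beta_1-\beta^\circ\|\le\eta/\sqrt\kappa$. Suppose that $0<t\le\eta/2$, or that (E2) holds and $0<t\le\sqrt{L/10}$. With probability at least $0.99$,
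\[
\max_{v\in\mathcal V}|\hat\theta_v-v^T\beta_1|\le\frac{4\pi\delta}{tR} .
\]
\end{lemma}

\begin{proof}
Let $\phi_k=\E e^{\ii t\epsilon_k}$ and $\rho=\max_k|\phi_k|$. In the first case, $|\phi_1|\ge1-t\ge1-\eta/2$. In the second, $|\phi_1|=\rho\ge e^{-L/20}$. So in both cases $|\phi_1|\ge(1-\eta/2)\rho$ and $\rho\ge\lambda^{-1/20}$.

Put $h=\beta_1-\beta^\circ$. By Assumption \ref{a2},
\[
\Big|\E\big[e^{\ii t(Y-X^T\beta^\circ)}\mid X\big]-(1-\delta)\phi_1e^{\ii t(\beta_{10}+h^TX)}\Big|\le\delta\rho .
\]
The weight in \eqref{eq:psi} is the density ratio of $N(\mu_1+uv,\Sigma_1)$ to $N(\mu_1,\Sigma_1)$. Integrating, we find $|\Psi_v(u)-ze^{\ii tu\,v^Th}|\le\delta\rho$, where $z$ does not depend on $u$ and
\[
|z|=(1-\delta)|\phi_1|e^{-t^2h^T\Sigma_1h/2}\ge(1-\delta_0)(1-\eta/2)^2\rho\ge\rho/2 .
\]

For a real variable with variance at most $V$, the median of $B\le m'$ block means errs by at most $C\sqrt{VB/m'}$ with probability at least $1-e^{-B/8}$ \citep{lugosi}. The integrand in \eqref{eq:psi} has absolute second moment at most $e^{\kappa R^2}\le\lambda^{1/10}$. Take a union bound over the $2(R+1)|\mathcal V|$ real estimates. With probability at least $0.99$, for all $u$ and $v$,
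\[
|\hat\Psi_v(u)-\Psi_v(u)|/\rho\le CL\lambda^{-2/5}\le\lambda^{-1/3}\le\min\{\delta,(1-2\delta_0)/4\}.
\]
Thus, for each $v$, we can write $\hat\Psi_v(u)=ze^{\ii tu\,v^Th}(1+a_u)$ with $|a_u|\le\min\{4\delta,\delta_0+1/2\}$. We have $|t\,v^Th|\le\eta$ and $|\Arg(1+a_u)|\le\arcsin|a_u|$. By the choice of $\eta$, no multiple of $2\pi$ is lost in the identity
\[
\Arg\frac{\hat\Psi_v(u+1)}{\hat\Psi_v(u)}=t\,v^Th+\Arg(1+a_{u+1})-\Arg(1+a_u).
\]
The sum over $u$ telescopes, and each of the two remaining terms is at most $2\pi\delta$ in absolute value.
\end{proof}

\subsection{Upper Bounds in Theorem \ref{thm} and Proof of Proposition \ref{prop:poly}}

Both choices of $\mathcal V$ satisfy $\log|\mathcal V|\le4dL^2$, since $|\mathcal V|\le5^p$ or $|\mathcal V|\le K^{2s}$. In each pass, $\beta^\circ$ and $\mathcal V$ depend only on earlier batches, so Lemma \ref{lem:phase} applies conditionally. We work on the events of Lemmas \ref{lem:lad} and \ref{lem:phase}, and of Lemma \ref{lem:hull} for the pooled estimator. Together they have probability at least $0.95$.

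Put $\varepsilon=4\pi\delta/(tR)$ and $h=\hat\beta_1-\beta_1$. Since $\beta_1\in\mathcal F$, \eqref{eq:fit} implies $\max_{v\in\mathcal V}|v^Th|\le2\varepsilon$. For the separate estimator, the net property gives $\|h\|\le4\varepsilon$.

For the pooled estimator, $h=h_1+h_2$ with $h_1\in2C_1\delta\conv(\mathcal D)$ and $\|h_2\|\le2C_1\sqrt{p/m}$. We use Maurey's argument \citep{pisier}. Write $h_1$ as the mean of a random element of $2C_1\delta\mathcal D$. An average of $s$ independent copies has mean squared distance at most $(2C_1\delta)^2/s$ from $h_1$, so some such average is within $2C_1\delta/\sqrt s$. That average is zero or a multiple of some $v\in\mathcal V$, and $\|h\|\le|v^Th|+\operatorname{dist}(h,\mathbb Rv)$. In either case,
\begin{equation}\label{eq:maurey}
\|h\|\le2\varepsilon+2C_1\big(\delta/\sqrt s+\sqrt{p/m}\big).
\end{equation}

In Step 4, the conditions of Lemma \ref{lem:phase} hold by \eqref{eq:t0}, and $\varepsilon\le C\delta/\sqrt L$. Both estimators therefore have error at most $C_2(\sqrt{p/m}+\delta/\sqrt L)$ for a constant $C_2$. Under (E2) with $p/m>1/L$, this is at most $2C_2\sqrt{p/m}$. Under (E2) with $p/m\le1/L$, it is at most $2C_2/\sqrt L$. Lemma \ref{lem:phase} then applies in Step 5 with $t_1=\min\{10^{-1/2},\eta/(2C_2\sqrt\kappa)\}$, and gives $\varepsilon\le C\delta/L$.

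In all cases the final error is at most $C(\sqrt{p/m}+\delta/L^\nu)$. When $d=p$, the first term can be dropped, because $\sqrt{p/m}\le\delta\lambda^{-1/6}$. This bounds $\Risk{pool}{con}$ and $\Risk{sep}{var}$. The latter is the largest of the four minimax errors, so all the upper bounds follow.

For $s=1$, replace \eqref{eq:maurey} by
\[
\|h\|^2=h^Th_1+h^Th_2\le4C_1\delta\varepsilon+2C_1\sqrt{p/m}\,\|h\| .
\]
With $\varepsilon\le C\delta/\sqrt L$, this proves Proposition \ref{prop:poly}. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma \ref{lem:signed}}

In this subsection, $\hat f(t)=\int e^{\ii ta}f(a)\,da$. We use a kernel of the kind constructed by \citet{ingham}:
\[
J(a)=\frac{\sin(3a/2)}{\pi a}\prod_{n\ge1}\frac{\sin\{a/(6n^{3/2})\}}{a/(6n^{3/2})} .
\]
Its transform $\chi$ is the indicator of $[-3/2,3/2]$ convolved with a probability measure on $[-1/2,1/2]$. So $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. The first $\lfloor(|a|/(6e))^{2/3}\rfloor$ factors of the product are at most $1/e$ in absolute value. Together with the product rule, this gives $|J(a)|+|J'(a)|\le Ce^{-\sqrt{|a|}}$. In particular, $\chi$ is smooth.

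For $S\ge1$, let $J_S(a)=SJ(Sa)$ and $\Delta_S(b)=J_S(b-\gamma)-J_S(b)$. Then
\begin{equation}\label{eq:Delta}
\int\Delta_S=0,\qquad |\Delta_S(b)|\le C\gamma S^2e^{-\sqrt{|b|}},\qquad \hat\Delta_S(u)=e^{\ii\gamma u}-1\ \text{ for }|u|\le S .
\end{equation}
For any integrable $w$, the transform of $w_x$ is $\hat\varphi_0(t)\,\hat w(t/T,\,tx/(WT))$. We want it to match $e^{-t^2/2}(e^{\ii t\tau x}-1)$.

Under (E2), take $w(a,b)=J(a)\Delta_2(b)$. If $|x|\le W$ and $\chi(t/W)\ne0$, then $|tx|/W^2\le2$. By \eqref{eq:Delta}, it follows that
\[
\varphi(\cdot-\tau x)-\varphi-w_x=f(\cdot-\tau x)-f,\qquad\text{where }\hat f(t)=e^{-t^2/2}\{1-\chi(t/W)\}.
\]
The function $\hat f$ vanishes on $[-W,W]$. By the Cauchy--Schwarz inequality and Plancherel's identity, $\|f\|_1\le C(\|\hat f\|_2+\|(\hat f)'\|_2)\le Ce^{-W^2/4}$.

Under (E1), put $\alpha_0=\varphi_0*J$ and $\alpha_l=\varphi_0*(J_{2^l}-J_{2^{l-1}})$ for $l\ge1$. Then $\sum_l\hat\alpha_l=\hat\varphi_0$, and $\hat\alpha_l$ is supported in $|t|\le2^{l+1}$. For $l\ge1$ it vanishes on $|t|\le2^{l-1}$, so Fourier inversion gives $\|\alpha_l\|_\infty\le Ce^{-c4^l}$. We also have $|\alpha_l(a)|\le Ce^{-\sqrt{|a|}/2}$, because $e^{\sqrt{|a|}/2}$ is submultiplicative and $\int|J_S(a)|e^{\sqrt{|a|}/2}da\le C$ for $S\ge1$. The geometric mean of the two bounds is $Ce^{-c4^l-\sqrt{|a|}/4}$. Hence
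\[
w(a,b)=\sum_{l\ge0}\alpha_l(a)\,\Delta_{2^{l+1}}(b)
\]
has the stated decay and integrates to zero. For $|x|\le W$, we have $|tx|/W\le2^{l+1}$ on the support of $\hat\alpha_l$. Thus $\hat w(t,tx/W)=\hat\varphi_0(t)(e^{\ii t\tau x}-1)$. Since $\hat\varphi_0(t)^2=e^{-t^2/2}$, the match is exact. \qed

\subsection{Reduction to Testing}

We write all experts as affine functions of $U=\Sigma_1^{-1/2}(X-\mu_1)$. This changes distances between slopes by a factor of at most $\sqrt\kappa$. Expert 1 has error density $\varphi$, and all other experts have error density $\varphi_0$. We set $\pi_{j|j}=1$ for $j\ge2$, and unused experts are zero. Consequently, if experts $2,\ldots,K$ are the same under all hypotheses, clusters $2,\ldots,K$ carry no information.

The unit sphere of $\mathbb R^p$ contains $2^p$ points at mutual distance at least $1/2$. Let $\mathcal U$ be a subset of them with $|\mathcal U|\ge2$. We use the following standard fact. Suppose the laws $P_v$ of the data satisfy
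\begin{equation}\label{eq:fano}
\mathrm{KL}(P_v\,\|\,P_0)\le0.01\log|\mathcal U|\qquad\text{for all }v\in\mathcal U
\end{equation}
for some probability measure $P_0$. Then every test of $v$ errs with probability greater than $1/3$ for some $v$. This follows from Fano's inequality if $|\mathcal U|\ge4$, and from Pinsker's inequality otherwise. If expert 1 has slope $\tau v$ under $P_v$, the minimax error is therefore at least $c\tau$.

For a first application, take $\pi_{1|1}=1$, $|\mathcal U|=2^p$ and $\tau=c\sqrt{p/m}$. The divergence from the zero-slope model is $m\tau^2/2$, so \eqref{eq:fano} holds. This proves the lower bound $c\sqrt{p/m}$ for every $K$.

From now on we apply Lemma \ref{lem:signed} with $\gamma=c_1\delta$. The density in Section \ref{sec:over} is
\[
q(a,b)=\frac1{2\pi^2\{1+(a+b)^2/4\}\{1+(a-b)^2/4\}} ,
\]
so a small absolute constant $c_1$ ensures $|w|\le\delta q$. Except in the proof of Proposition \ref{prop:screen}, we take $W=4\sqrt L$. Then $\zeta_W\le C\lambda^{-4}$ and $\tau\asymp\delta/L^\nu$.

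\subsection{Hiding a Direction}\label{app:hide}

The function $Q=q-(1-\delta)w/\delta$ is a probability density with $Q\le2q$. Define the densities
\[
f_x^*=(1-\delta)\varphi(\cdot-\tau x)+\delta Q_x,\qquad g=(1-\delta)\varphi+\delta q_0 .
\]
By \eqref{eq:cauchy}, $q_x=q_0$ for $|x|\le W$. Lemma \ref{lem:signed} then gives $\|f_x^*-g\|_1\le\zeta_W$ on this window.

We next reduce to finitely many experts. Let $M=\lceil\lambda^{6/5}\rceil$. If $|u|\le M$, let $[u]$ be $u$ rounded toward zero to a multiple of $1/M$; otherwise let $[u]=0$. With probability $1-\delta$, use expert 1, whose mean is $\tau x$. With probability $\delta$, draw $(A,B)\sim Q$ independently of $x$ and proceed according to one of two constructions.
\begin{enumerate}
\item[(I)] Use the expert $\ell_{[A],[B]}$. The transitions are constant.
\item[(II)] Use the expert with slope zero and intercept $[\ell_{A,B}(x)]$. The transitions vary with $x$.
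\end{enumerate}
Each construction uses at most $1+(2M^2+1)^2\le\lambda^5$ experts. Let $f_x$ be the conditional density of $Y$ in either one.

Since $Q\le2q$, each of $A$, $B$ and $\ell_{A,B}(x)$, for $|x|\le W$, exceeds $M$ in absolute value with probability at most $C/M$. Also, $\|\varphi_0(\cdot-u)-\varphi_0(\cdot-u')\|_1\le2\min\{1,|u-u'|\}$. Hence $\|f_x-f_x^*\|_1\le C/M$ on the window. For $G\sim N(0,1)$,
\begin{equation}\label{eq:tv}
\E\|f_G-g\|_1\le C/M+\zeta_W+2\,\P(|G|>W)\le C\lambda^{-6/5}.
\end{equation}

To pass to Kullback--Leibler divergence, note that $f_x\le1$ and $g(y)\ge c\delta/\{T(1+y^2)\}$. All expert means are at most $M(1+|x|)$ in absolute value. Using $\delta\ge\lambda^{-1/3}$,
\[
\E\int f_G^2/g\le CTM^2/\delta\le\lambda^3 .
\]
Pointwise, $f\log(f/g)\le(f-g)_+\{1+\log(f/g)\}$. Moreover, $1+\log u\le5L+\lambda^{-5}u$ for $u>0$. Together with \eqref{eq:tv}, these inequalities give
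\[
\E\,\mathrm{KL}(f_G\,\|\,g)\le CL\lambda^{-6/5}+\lambda^{-2}\le\lambda^{-11/10}.
\]

For a unit vector $v$, let $P_v$ be the law of the sample in cluster 1 when $x=v^TU$. Under $P_0$, let $Y$ have density $g$ and be independent of $U$. Then $\mathrm{KL}(P_v\|P_0)\le m\lambda^{-11/10}=d\lambda^{-1/10}$. So \eqref{eq:fano} holds whenever $\log|\mathcal U|\ge d/3$.

\medskip\noindent{\em Lower bounds in Theorem \ref{thm}(a).} Take $d=p$ and $|\mathcal U|=2^p$, so that $K\ge\lambda^5$. Construction (I) gives $\Risk{sep}{con}\ge c\tau$, because a separate estimator sees only cluster 1. In construction (II), experts $2,\ldots,K$ do not depend on $v$, so $\Risk{pool}{var}\ge c\tau$. Either bound implies the one for $\Risk{sep}{var}$.

\medskip\noindent{\em Lower bound in Theorem \ref{thm}(b) when $K\ge m^{10}$.} Take $d=\min\{p,\log K\}$ and $|\mathcal U|=\min\{2^p,\lfloor\sqrt K\rfloor\}$, so that $\log|\mathcal U|\ge d/3$. Let experts $2,\ldots,K$ include the outlying experts of construction (I) for {\em all} $v\in\mathcal U$. There is room, since $|\mathcal U|\lambda^5\le\sqrt K\,m^5\le K$. Now only expert 1 and the probabilities $\pi_{k|1}$ depend on $v$. Hence $\Risk{pool}{con}\ge c\tau$.

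\subsection{Two Hypotheses with Few Experts}

The following construction works for any $W\ge1$. The positive and negative parts $w^\pm$ of $w$ have equal mass, which is at most $\delta$. By the decay of $w$, we can choose $H=C(\log m)^2$ so that $|w|/\delta$ has mass at most $m^{-2}$ outside $[-H,H]^2$. Restrict $(1-\delta)w^\pm/\delta$ to this square, and add an atom at the origin to obtain probability measures $Q^\pm$. By Lemma \ref{lem:signed}, for $|x|\le W$ the densities
\begin{equation}\label{eq:two}
(1-\delta)\varphi(\cdot-\tau x)+\delta Q_x^-\qquad\text{and}\qquad(1-\delta)\varphi+\delta Q_x^+
\end{equation}
differ in $L^1$ by at most $\zeta_W+Cm^{-2}$.

Let $D=\lceil100H^2\rceil$. By Carath\'eodory's theorem, we may replace each $Q^\pm$ by a probability measure on the square that has at most $D^2$ atoms and the same moments of total degree less than $D$. Recall the Hermite expansion
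\[
\varphi_0(y-u)=\varphi_0(y)\sum_{k\ge0}\frac{(u/\sigma_0)^k}{k!}\,\mathrm{He}_k(y/\sigma_0),\qquad \E|\mathrm{He}_k(G)|\le\sqrt{k!}\, .
\]
On the square and the window, $|\ell_{a,b}(x)|/\sigma_0\le2\sqrt2H$. The replacement therefore changes $Q_x^\pm$ in $L^1$ by at most
\[
2\sum_{k\ge D}\frac{(2\sqrt2H)^k}{\sqrt{k!}}\le2\sum_{k\ge D}\Big(\frac{8eH^2}k\Big)^{k/2}\le2^{2-D}\le m^{-2}.
\]

Let $x$ be the first coordinate of $U$, and let experts $2,\ldots,K$ include the atoms of both measures. This requires only $K\ge2D^2+1$, which holds when $K\ge C_0(\log m)^8$. Now \eqref{eq:two} defines two models with constant transitions that agree in clusters $2,\ldots,K$. Their slopes for expert 1 differ by $\tau$. On the window, their conditional densities in cluster 1 differ in $L^1$ by at most $\zeta_W+Cm^{-2}$.

\medskip\noindent{\em Lower bound in Theorem \ref{thm}(b) when $K<m^{10}$.} Here $d\le10\log m$, so $\lambda\ge\sqrt m$. With $W=4\sqrt L$, both $\zeta_W$ and $\P(|G|>W)$ are $O(m^{-2})$. The two laws of the full data are thus within total variation distance $C/m$. Le Cam's two-point bound gives $\Risk{pool}{con}\ge c\tau$. Combined with Appendix \ref{app:hide} and the bound $c\sqrt{p/m}$, this completes the proof of Theorem \ref{thm}. \qed

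\medskip\noindent{\em Proof of Proposition \ref{prop:screen}.} Use the same two models with the given $W$. Under (E1), $\zeta_W=0$ and $\tau=c_1\delta/W$. Every retained response in cluster 1 has $|x|\le\|U\|\le W$. The two laws of the data used by the estimator are therefore within total variation distance $C/m$, and the two-point bound applies again. \qed

\end{document}
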